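# Relaxing Time-Homogeneity

Claude

*Autonomous unpublished manuscript*

## Adaptively Minimax Optimal Regret via Banked Tracking Gains

**Abstract.** Bilodeau, Negrea and Roy showed that regret against $N$ experts can adapt to an unknown convex constraint, provided that one fixed constraint governs the conditional law of every round. We let the constraint change at rate $\nu$ and hold only on average, up to a slack $\tau$. With at most $N_0$ effective experts and gap at least $\Delta$ at each time, one parameter-free algorithm has regret $O\big(\sqrt{T\log N_0}+\sqrt{1+\tau\Delta}\,(\log N)/\Delta\big)$ whenever $\nu$ is below a constant multiple of $\Delta^2/(\log N+\tau\Delta)$. The rate and the threshold are both optimal up to universal constants. We also prove that Meta-CARE and its successor FTRL-CARL do not have this guarantee.

## 1 Background

### 1.1 A Simple Example

A grid operator chooses daily among $N$ demand forecasters. In any season only a few are competitive, but which few depends on the season. A forecaster that is poor on average may be predictably good throughout a heat wave. Some months follow no model at all. Can the operator still pay only for the few competitive forecasters?

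### 1.2 Sequential Prediction and Regret

Fix $N\ge2$. In round $t$ the player picks $w(t)$ in the simplex $\mathrm{simp}([N])$ and then sees $\ell(t)\in[0,1]^N$. Write $L(t)=\sum_{s\le t}\ell(s)$ and

$$R_i(T)=\sum_{t\le T}\langle w(t)-e_i,\ell(t)\rangle,\qquad R(T)=\max_{i}R_i(T).$$

For any loss bounded in $[0,1]$, following an expert drawn from $w(t)$ gives expected regret $\mathbb ER(T)$. Logarithms are natural.

### 1.3 Optimality Between the Stochastic and Adversarial Regimes

Minimax regret has order $\sqrt{T\log N}$ for adversarial losses [CL06], and $(\log N)/\Delta$ for i.i.d. losses with gap $\Delta$ [GSE14, MG19].

Following [RST11], Bilodeau, Negrea and Roy [BNR20] let an adversary choose each round's conditional law from an unknown convex set. If that set has $N_0$ effective experts and gap $\Delta$, their algorithm Meta-CARE has

$$\mathbb ER(T)\lesssim\sqrt{T\log N_0}+\mathbb I_{[N_0=1]}\frac{\log N}{\Delta}+\mathbb I_{[N_0\ge2]}\frac{(\log N)^{3/2}}{\Delta}.$$

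The best later result we know for this model is that of FTRL-CARL [NBCOR21], whose bound for large $T$ is $\sqrt{2T\log N_0}+25(\log N)/\Delta$. Both theorems need a constraint that never changes and that holds in every round given the whole past.

Other work treats nonstationary or dependent data with a single best expert at each time.

- The tracking bounds of [LS15, ZLDW19] compete with a stronger, switching benchmark. They pay $\log T$ for each change.
- A total corruption $C$ costs $\sqrt{C(\log N)/\Delta}$ [Ito21]. This is no better than the adversarial rate once $C$ is a constant fraction of $T$.
- The Markov example of [KGE16] uses a Bernstein condition that holds conditionally in every round.

### 1.4 Main Result

Section 2 defines a class $\mathscr P(N_0,\Delta,\tau,\nu)$ of data-generating mechanisms. The constraint may change $\nu t$ times in the first $t$ rounds, and the effective experts may change with it. The adversary may also violate the constraint by drawing on a refillable buffer of size $\tau$. The model of [BNR20] has $\tau=\nu=0$. Put

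$$B=\frac{\sqrt{1+\tau\Delta}}{\Delta},\qquad \nu_*=\frac{\Delta^2}{\log N+\tau\Delta}.$$

**Motivating intuition.** All $N$ cumulative losses can now stay nearly tied, so the player cannot wait for ineffective experts to fall behind the leader. But an ineffective expert is beaten over stretches of about $1/\nu_*$ rounds. A player who follows those stretches moves ahead of that expert and can then stop insuring against it.

**Theorem 1.** *There are universal constants $c,C>0$ for which the algorithm Track-and-Bank of Section 4, whose only input is $N$, satisfies the following.*

*(a) On every loss sequence, $R(T)\le10\sqrt{T\log N}$ for all $T$.*

*(b) If $\nu\le c\nu_*$, then under every mechanism in $\mathscr P(N_0,\Delta,\tau,\nu)$,*

$$\mathbb ER(T)\le10\sqrt{T\log N_0}+CB\log N\quad\text{for all }T.$$

*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(T)\le10\sqrt{T\log N_0}+CB\sqrt{\log N\,\log(N/\delta)}\quad\text{for all }T\text{ at once}.$$

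*(c) Let $\kappa\in(0,1]$. Suppose that, for each $t$, the requirements on $N_0$ and $\Delta$ are met in at least $\kappa t$ of the rounds $t,\dots,2t-1$, while the other rounds may be unconstrained. Then (b) holds with $c\kappa^3$ and $C\kappa^{-3/2}$ in place of $c$ and $C$.*

**Theorem 2.** *Let $N\ge4$, $\Delta\le1/100$ and $T\ge\log N$. With universal constants throughout,*

$$\inf_{\text{players}}\ \sup_{\mathscr P(N_0,\Delta,\tau,\nu)}\mathbb ER(T)\asymp\begin{cases}\min\big\{\sqrt{T\log N},\ \sqrt{T\log N_0}+B\log N\big\},&\nu\le c\nu_*,\\[2pt] \sqrt{T\log N},&\nu\ge C\nu_*.\end{cases}$$

The players in Theorem 2 know $T$ and all four parameters. Track-and-Bank is therefore adaptively minimax optimal in both regimes.

## 2 Relaxing Time-Homogeneity

### 2.1 The Setting: Changing Constraints with Slack

Let $\mathcal D$ be a convex set of laws on $[0,1]^N$, and let $\mathcal M(\mathcal D)$ be its set of mean vectors. As in [BNR20], its effective experts and gap are

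$$\mathcal I_0(\mathcal D)=\bigcup_{\mu\in\mathcal M(\mathcal D)}\arg\min_i\mu_i,\qquad \Delta_0(\mathcal D)=\inf_{\mu\in\mathcal M(\mathcal D)}\ \min_{i\notin\mathcal I_0(\mathcal D)}\big(\mu_i-\min_j\mu_j\big).$$

**Definition.** Let $N_0\in[N]$, $\Delta\in(0,1]$ and $\tau,\nu\ge0$, and let the losses be adapted to a filtration $(\mathcal F_t)_{t\ge0}$. The mechanism lies in $\mathscr P(N_0,\Delta,\tau,\nu)$ if there are a predictable sequence $(\mathcal D_t)$, taking values in a countable family of convex sets, and an adapted sequence $h(t)\in[-\tau,\tau]^N$ such that, almost surely, for all $t\ge1$:

- **(C1)** $\mathbb E[\ell(t)+h(t)-h(t-1)\mid\mathcal F_{t-1}]\in\mathcal M(\mathcal D_t)$.
- **(C2)** $\#\{2\le s\le t:\mathcal D_s\ne\mathcal D_{s-1}\}\le\nu t$.
- **(C3)** $|\mathcal I_0(\mathcal D_t)|\le N_0$ and $\Delta_0(\mathcal D_t)\ge\Delta$.

The filtration may contain hidden states, and the adversary may choose the changes in response to the past. Theorem 1(c) weakens only (C3), so entering or leaving an unconstrained stretch counts as a change. The corrector $h$ is borrowed from Gordin's martingale approximation [Gor69].

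### 2.2 Examples

**Drift.** Suppose deterministic sets $\mathcal M(\mathcal D_t)$ move by at most $\nu\Delta/4$ per round in $\ell_\infty$ Hausdorff distance. Replace the current set by its $\Delta/4$-neighbourhood, updated every $\lceil1/\nu\rceil$ rounds. This gives change rate $\nu$ and gap $\Delta/2$, with the same $N_0$.

**Delay.** Suppose only that $\mu(t)=\mathbb E[\ell(t)\mid\mathcal F_{(t-1-\tau)_+}]\in\mathcal M(\mathcal D)$, for an integer $\tau$. Then (C1) holds with

$$h(t)=\sum_{s=t+1}^{t+\tau}\mathbb E[\ell(s)-\mu(s)\mid\mathcal F_t].$$

**Mixing.** Suppose $\|\mathbb E[\ell(t+r)\mid\mathcal F_t]-\mu\|_\infty\le\phi(r)$. Then (C1) holds with $\mathcal M(\mathcal D)=\{\mu\}$, slack $\tau=\sum_{r\ge1}\phi(r)$, and

$$h(t)=\sum_{r\ge1}\big(\mathbb E[\ell(t+r)\mid\mathcal F_t]-\mu\big).$$

### 2.3 Interpreting $(\tau,\nu)$

Slack up to $1/\Delta$ and a change rate up to a small multiple of $\Delta^2/\log N$ are free: the rate remains $\sqrt{T\log N_0}+(\log N)/\Delta$. In particular, when $N_0=1$, regret stays bounded through infinitely many changes.

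Larger slack raises the additive term to $\sqrt{\tau/\Delta}\,\log N$. Changes much faster than $\nu_*$ restore the adversarial rate, even when $N_0=1$.

## 3 Performance of Hedge, CARE and CARL

Let $H$ be Shannon entropy and $F(x)=\int_0^x\sqrt{2\log(1/u)}\,du$. Hedge, FTRL-CARE and FTRL-CARL each play

$$w(t)=\arg\min_{w\in\mathrm{simp}([N])}\big\{\langle w,L(t-1)\rangle-\sqrt t\,\Psi(w)\big\}.$$

Up to additive constants, their regularizers $\Psi$ are respectively

$$\frac{H(w)}{c_0\sqrt{\log N}},\qquad \frac{\sqrt{H(w)+c_2}-\sqrt{c_2}}{c_1},\qquad \frac12\Big(\sum_iF(w_i)-F(1)\Big).$$

Meta-CARE combines the first two by Hedge with learning rate $c_3/\sqrt t$.

**Theorem 3.** *Fix positive $c_0,\dots,c_3$. There are $c',C'>0$ such that the following hold for each of these four algorithms and all $N\ge C'$.*

*(a) For every $\nu>0$ and all large $T$, some deterministic sequence in $\mathscr P(1,\frac12,0,\nu)$ gives $R(T)\ge c'\sqrt{T\log N}$.*

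*(b) For $\Delta\le1/4$ and integer $\tau\in[C',N]$, some mechanism in $\mathscr P(1,\Delta,\tau,0)$ gives $\mathbb ER(T)\ge c'\sqrt\tau\,(\log N)/\Delta$ for all $T\ge4\tau(\log N)/\Delta^2$.*

For comparison, Theorem 1 gives $O(\log N)$ in case (a) when $\nu$ is small. It gives $O((\log N)/\Delta)$ in case (b) when $\tau\le1/\Delta$. Either relaxation therefore calls for a different algorithm.

## 4 An Improved Algorithm

### 4.1 Intuition

The design rests on three observations.

1. Over $n$ rounds, a player can guarantee regret $2\sqrt{n\log(1/\pi_i)}$ to an expert of prior weight $\pi_i$. An expert against which the player holds a reserve $g$ therefore needs weight only $e^{-g^2/4n}$.
2. Tracking builds reserves against every expert that is repeatedly beaten over intervals, whatever its cumulative loss.
3. Following a tracker has a cost. It can be paid from existing reserves, leaving a lone leader almost all the prior weight.

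### 4.2 The Tracker

Put $m=\lceil\log N\rceil\le2\log N$. On an interval of $p$ rounds, set $\gamma=\sqrt{m/p}$ and start with $z_i=1$ and $y_i=0$ for all $i$. In each round:

- Output $v(t)$ with $v_i(t)\propto z_ie^{\gamma y_i}$, or the uniform vector if every $z_i$ is zero.
- Compute $\rho_i(t)=\langle v(t)-e_i,\ell(t)\rangle$.
- Add $z_i\rho_i(t)$ to $y_i$. Then replace $z_i$ by $z_i+\gamma\rho_i(t)$, clipped to $[0,1]$.

This is the reduction of Zheng, Luo, Diakonikolas and Wang [ZLDW19], which builds on [BM07]. Here the confidences $z_i$ are learned by gradient ascent [Zin03].

### 4.3 Track-and-Bank

Epoch $k\ge0$ consists of the $n=2^k$ rounds $n,\dots,2n-1$. The algorithm maintains a regret ceiling, starting from $\lambda_0=0$.

**Reserves.** At the start of epoch $k$, put $g_i=\lambda_k-R_i(n-1)$ for $i\in[N]$. Let $g_0$ be half the second smallest of $g_1,\dots,g_N$, counting multiplicity. Set

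$$Z_k=\sum_{i=0}^Ne^{-g_i^2/(4n)},\qquad d_k=2\sqrt{n(\log Z_k)_+},\qquad \lambda_{k+1}=\lambda_k+d_k.$$

**Components.** Expert $i$ is a component that proposes $e_i$ and has prior $e^{-g_i^2/(4n)}/Z_k$.

For each $p\in\{1,2,4,\dots,n\}$, cut the epoch into $Q=n/p$ *cells* of length $p$. The tracker, restarted on each cell, is a component with prior $e^{-g_0^2/(4n)}/(2QZ_k)$. All the priors together sum to less than one.

**Aggregation.** For a component $f$ with prior $\pi_f$ and proposal $u_f(t)$, put

$$r_f(t)=\langle w(t)-u_f(t),\ell(t)\rangle,\qquad \eta_f=\min\Big\{\tfrac12,\sqrt{\log(1/\pi_f)/n}\Big\}.$$

Play the average $w(t)$ of the proposals with weights proportional to $\eta_f\pi_f\prod_{s=n}^{t-1}(1+\eta_fr_f(s))$.

Round $t$ takes $O(N\log 2t)$ operations.

The aggregation rule is ML-Prod [GSE14]. Bounds of order $\sqrt{n\log(1/\pi)}$ appear in [Koo13], and protection of a favoured component appears in [EKMW08, SNL14]. Dyadic restarts are standard [DGS15], and the Gaussian shape of the priors echoes the weights of FTRL-CARL. The new element is the reserve rule, which turns tracking gains into a smaller effective number of experts.

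## 5 Proof Details

### 5.1 Proof Technique 1: Tracking Gains Can Be Banked

This subsection holds for every loss sequence. Define the *deficit* of expert $i$ on an interval $I$ by

$$D_i(I)=\max_{j,U}\sum_{t\in U}\big(\ell_i(t)-\ell_j(t)\big)\ge0,$$

where $j\in[N]$ and $U\subseteq I$ is a union of at most $m$ intervals. Let $D_i(k,p)$ be the sum of these deficits over the cells of length $p$ in epoch $k$.

**Lemma 4.** *On an interval $I$ of length $p$, the tracker has $\sum_{t\in I}\rho_i(t)\le7\sqrt{pm}-D_i(I)$ for every $i$.*

*Proof.* The choice of $v(t)$ gives $\sum_ie^{\gamma y_i}z_i\rho_i(t)=0$. By Hoeffding's lemma, $\sum_ie^{\gamma y_i}$ grows by a factor of at most $e^{\gamma^2/2}$ per round. Writing $z_i(t)$ for the value used in round $t$, we get

$$\sum_tz_i(t)\rho_i(t)\le m/\gamma+\gamma p/2=\tfrac32\sqrt{pm}.$$

Clipping does not increase the distance to $u\in\{0,1\}$, so

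$$(u-z_i(t))\rho_i(t)\le\frac{(z_i(t)-u)^2-(z_i(t+1)-u)^2}{2\gamma}+\frac\gamma2.$$

A set $U$ as above divides $I$ into at most $3m$ intervals on which its indicator is constant. Telescoping on each of them shows, for $U'=U$ or $U'=I\setminus U$ and for every $i$, that

$$\sum_{t\in U'}\rho_i(t)\le\tfrac32\sqrt{pm}+\frac{3m}{2\gamma}+\frac{\gamma p}2=\tfrac72\sqrt{pm}.$$

Finally, $\sum_I\rho_i=\sum_{I\setminus U}\rho_i+\sum_U\rho_j-\sum_U(\ell_i-\ell_j)$. Maximize the last sum over $j$ and $U$. ∎

**Lemma 5.** *All reserves are nonnegative, and $R(t)\le\lambda_{k+1}$ throughout epoch $k$. For each cell length $p\le n$, the reserves $g_i'$ of epoch $k+1$ satisfy*

$$g_i'\ge g_i-g_0+D_i(k,p)-9n\sqrt{m/p},\qquad i\in[N].\tag{1}$$

*Proof.* The aggregation weights keep $\sum_f\pi_f\prod_s(1+\eta_fr_f(s))$ constant within an epoch. Each of its positive terms is therefore at most one. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, every $t$ in the epoch satisfies $\sum_{s=n}^tr_f(s)\le\log(1/\pi_f)/\eta_f+\eta_fn$. Consequently

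$$\sum_{s=n}^tr_f(s)\le2\sqrt{n\log(1/\pi_f)}.\tag{2}$$

When $\eta_f=1/2$, (2) holds because its right side is at least $n$.

Assume inductively that the current reserves are nonnegative. For expert $i$, the right side of (2) equals $\sqrt{g_i^2+4n\log Z_k}\le g_i+d_k$. Thus $R_i(t)\le\lambda_{k+1}$ and $g_i'\ge0$.

For the tracker with $Q=n/p$ cells, we have $\log(2Q)\le Q$. The right side of (2) is then at most

$$g_0+d_k+2\sqrt{nQ}\le g_0+d_k+2n\sqrt{m/p}.$$

Adding Lemma 4 over the cells bounds the player's regret to $i$ during the epoch by $g_0+d_k+9n\sqrt{m/p}-D_i(k,p)$. Since $g_i'$ equals $g_i+d_k$ minus that regret, (1) follows. ∎

We have $Z_k\le N+1\le N^2$, and

$$\sum_{k:\,2^k\le T}2\sqrt{2\cdot2^k}\le9.7\sqrt T.\tag{3}$$

Lemma 5 therefore proves Theorem 1(a).

**Proposition 6.** *Let $p\le n_*$ be powers of two. Suppose that in every epoch of length $n=2^k\ge n_*$, fewer than $2N_0$ experts have $D_i(k,p)<34n\sqrt{m/p}$. Then, for all $T$,*

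$$R(T)\le10\sqrt{T\log N_0}+15\sqrt{n_*\log N}.$$

*Proof.* Fix such an epoch, and put $Q=n/p$ and $\theta=n\sqrt{m/p}=\sqrt{nQm}$. We claim that fewer than $2N_0$ experts have $g_i'<8\theta$.

- If $g_0\le17\theta$, then (1) gives $g_i'\ge8\theta$ whenever $D_i(k,p)\ge34\theta$.
- If $g_0>17\theta$, then all but at most one expert have $g_i\ge2g_0$. For these, (1) gives $g_i'\ge g_0-9\theta\ge8\theta$.

This proves the claim.

A reserve of at least $4\theta$ contributes at most $e^{-2Qm}$ to $Z_{k+1}$, and $Ne^{-2Qm}\le e^{-Q}$. If $N_0=1$, the claim gives $g_0'\ge4\theta$, so $Z_{k+1}\le1+e^{-Q}$. If $N_0\ge2$, it gives $Z_{k+1}\le2N_0+e^{-Q}$. In both cases $\log Z_{k+1}\le2\log N_0+e^{-Q}$, and hence

$$d_{k+1}\le2\sqrt{2\cdot2^{k+1}\log N_0}+2\sqrt{2pQ}\,e^{-Q/2}.$$

By (3), the first terms total at most $10\sqrt{T\log N_0}$ over the epochs begun by time $T$. Since $\sum_{Q=1,2,4,\dots}\sqrt Qe^{-Q/2}<3/2$, the second terms total at most $3\sqrt{2p}\le5.1\sqrt{n_*\log N}$. By (3) again, the epochs of length at most $n_*$ contribute at most $9.7\sqrt{n_*\log N}$. ∎

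### 5.2 Proof Technique 2: Hitting Times Replace Concentration

Slack can inflate the variance of cumulative losses by a factor of order $\tau$. The expected time needed to produce a deficit, however, can be bounded without reference to variance.

Call expert $i$ *dominated* in round $t$ if (C3) holds in that round and $i\notin\mathcal I_0(\mathcal D_t)$. In that case there is a mixture $q$, depending only on $(i,\mathcal D_t)$, with

$$\langle e_i-q,\mu\rangle\ge\Delta\quad\text{for all }\mu\in\mathcal M(\mathcal D_t).\tag{4}$$

Indeed, $\inf_\mu\max_q\langle e_i-q,\mu\rangle\ge\Delta$, and the minimax theorem applies to the simplex and the closure of $\mathcal M(\mathcal D_t)$. This use of convexity is due to [BNR20].

Consider a *window* $(s,s+W]$. It is *open* for $i$ if $i$ is dominated in round $s+1$, which is an $\mathcal F_s$-measurable event. Take $q$ from that round and put $S(t)=\sum_{u=s+1}^t\langle e_i-q,\ell(u)\rangle$. An open window *succeeds* if $S(t)\ge\Delta W/4$ for some $t$ in it, or if the constraint is not constant on it.

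**Lemma 7.** *If $\Delta W\ge16(1+\tau)$, an open window succeeds with probability at least $1/2$ given $\mathcal F_s$.*

*Proof.* Let $\sigma$ be the first $t>s$ at which $S(t)\ge\Delta W/4$, or $\mathcal D_{t+1}\ne\mathcal D_{s+1}$, or $t=s+W$. Predictability makes $\sigma$ a stopping time. By (C1) and (4), the process

$$S(t)+\langle e_i-q,h(t)-h(s)\rangle-\Delta(t-s),$$

stopped at $\sigma$, is a bounded submartingale starting from zero. We have $S(\sigma)\le\Delta W/4+1$, and the inner product is at most $4\tau$. Therefore

$$\Delta\,\mathbb E[\sigma-s\mid\mathcal F_s]\le\Delta W/4+1+4\tau\le\Delta W/2.$$

Failure forces $\sigma-s=W$, so Markov's inequality completes the proof. ∎

**Proof of Theorem 1(b) and (c).** Part (b) is the case $\kappa=1$ of (c). Let $W$, $p$ and $n_*$ be, in this order, the smallest powers of two satisfying

$$W\ge\frac{2^{24}B^2}{\kappa^2},\qquad p\ge\max\Big\{W,\frac{2^{23}m}{\kappa^2\Delta^2}\Big\},\qquad n_*\ge\frac{26W}{\kappa}\log\frac{2N}\delta.$$

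Since $\Delta B^2\ge1+\tau$, Lemma 7 applies. Since $\Delta^{-2}\le B^2\le2/\nu_*$, we also have

$$p\le mW\le n_*,\qquad p\le\frac{2^{26}}{\kappa^2\nu_*}.$$

Take $c=2^{-31}$. The assumption $\nu\le c\kappa^3\nu_*$ then gives $\nu p\le\kappa/32$.

Fix an epoch of length $n=2^k\ge n_*$. Cut it into cells of length $p$, and cut these into windows of length $W$. There are $M=n/W$ windows in all. Call a cell *steady* if the constraint is constant on it. By (C2), at most $2\nu np/W\le\kappa M/16$ windows lie in cells that are not steady.

*Most experts have many open windows.* Condition (C3) holds in at least $\kappa n$ rounds of the epoch. By counting, fewer than $2N_0$ experts are effective in more than half of those rounds. Every other expert $i$ is dominated in at least $\kappa n/2$ rounds, which meet at least $\kappa M/2$ windows. Discarding the cells that are not steady, its number of open windows satisfies $O_i\ge7\kappa M/16$.

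*Many open windows succeed.* For any fixed $i$, let $X_i$ count its successful windows. Applying Lemma 7 window by window gives $\mathbb E[(4/3)^{O_i}2^{-X_i}]\le1$. Since $\frac7{16}\log\frac43-\frac18\log2>\frac1{26}$,

$$\mathbb P\big(O_i\ge7\kappa M/16,\ X_i\le\kappa M/8\big)\le e^{-\kappa M/26}.$$

Over all experts and all epochs with $n\ge n_*$, these probabilities sum to at most $N\sum_{j\ge0}(\delta/2N)^{2^j}\le\delta$. Assume that none of these events occurs.

*Successes create deficits.* Apart from fewer than $2N_0$ exceptions, each expert $i$ now has at least $\kappa M/16$ successful windows in steady cells. A steady cell has at most $m$ windows, and they all use the same $q$. If $x$ of them succeed, there is a union $U$ of $x\le m$ intervals with

$$\sum_{t\in U}\langle e_i-q,\ell(t)\rangle\ge x\Delta W/4.$$

By averaging, the same holds with some $e_j$ in place of $q$. Summing over cells gives

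$$D_i(k,p)\ge\frac{\kappa M}{16}\cdot\frac{\Delta W}4=\frac{\kappa\Delta n}{64}\ge34n\sqrt{m/p}.$$

Proposition 6 now applies with $n_*\lesssim\kappa^{-3}B^2\log(N/\delta)$, which is the high-probability bound. The bound in expectation follows by integrating over $\delta$, because $\int_0^1\sqrt{\log(N/\delta)}\,d\delta\le\sqrt{1+\log N}$. ∎

### 5.3 Matching Lower Bounds

The upper bounds in Theorem 2 follow from Theorem 1. For the lower bounds we hide a good expert, as in [MG19, Ito21], and use the following form of Fano's inequality. Write $\mathrm{kl}$ for binary relative entropy.

**Lemma 8.** *If $K\ge2$ and $\mathrm{KL}(P_i\|P_0)<\frac16\log K$ for all $i\in[K]$, then every randomized guess $I$ has $\frac1K\sum_iP_i(I=i)<\frac34$.*

*Proof.* We have $\frac1K\sum_iP_0(I=i)\le1/K$. If the conclusion failed, data processing and convexity would give $\mathrm{kl}(\frac34,\frac1K)<\frac16\log K$. But the left side exceeds $0.13$ for $K=2$ and exceeds $\frac34\log K-0.57$ for $K\ge3$. Both cases are contradictions. ∎

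**The basic instance.** Fix $2\le K\le N$ and put $\varepsilon_K=\frac12\sqrt{(\log K)/T}$. Choose

$$\varepsilon\in[\varepsilon_K,\tfrac12],\qquad 0\le\beta\le\min\{1/50,\ 2(1+\tau)\varepsilon^2\}.$$

Under $P_0$, each of the first $K$ experts is initially *broken* with probability $\beta$, independently. Before each later round, with probability $1/(1+\tau)$, all these states are redrawn. Broken experts and experts beyond $K$ lose $1$. The rest have independent $\mathrm{Ber}(\frac12)$ losses.

The law $P_i$ differs only in that expert $i$ is never broken and has $\mathrm{Ber}(\frac12-\varepsilon)$ losses.

Even with the states and redraw times revealed, the chain rule bounds $\mathrm{KL}(P_i\|P_0)$ over $s$ rounds by

$$\Big(1+\frac s{1+\tau}\Big)\log\frac1{1-\beta}+4\varepsilon^2s\le0.04+8\varepsilon^2s.$$

This is below $\frac16\log K$ when $s\le s_0=(\log K)/(96\varepsilon^2)$, and $s_0\le T/24$. Apply Lemma 8 to $I\sim w(t)$ in each round with $t-1\le s_0$ to obtain

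$$\frac1K\sum_i\mathbb E_i\sum_{t\le T}\varepsilon\,(1-w_i(t))\ge\frac{\log K}{384\,\varepsilon}.\tag{5}$$

Under $P_i$, every other expert has conditional mean loss at least $1/2$. The left side of (5) is thus a lower bound on the average of $\mathbb E_iR(T)$.

**Proof of Theorem 2, first line.** We use three choices, each with a constant constraint.

1. If $N_0\ge2$, take $K=N_0$, $\beta=0$ and $\varepsilon=\varepsilon_K$. The convex hull of the $K$ one-round laws has $N_0$ effective experts and gap at least $1/2$. Then (5) gives $\sqrt{T\log N_0}/192$.
2. Take $K=N$, $\beta=0$ and $\varepsilon=\max\{\Delta,\varepsilon_N\}$. The data are i.i.d. with gap at least $\Delta$. Then (5) gives order $\min\{(\log N)/\Delta,\sqrt{T\log N}\}$.
3. Take $K=N$, $\beta=2\Delta$ and $\varepsilon=\max\{\sqrt{\Delta/(1+\tau)},\varepsilon_N\}$. The stationary gap is $\varepsilon+\Delta$. The mixing example applies with $\phi(r)=(\tau/(1+\tau))^r$, so the slack is $\tau$. Then (5) gives at least order $\min\{\sqrt{\tau/\Delta}\,\log N,\sqrt{T\log N}\}$.

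Since $B\le1/\Delta+\sqrt{\tau/\Delta}$, the largest of these has the claimed order. This lower bound holds for every $\nu$. ∎

**Proof of Theorem 2, second line.** The preceding bound suffices if $T\le384^2(\log N)/\Delta^2$. Assume $T$ is larger, so that $\varepsilon_K\le\Delta$ for every $K\le N$.

*Case $\tau\Delta\ge\log N$.* For large $C$, we have $b=\lceil1/\nu\rceil\le\tau/(2\Delta)$. Take the basic instance with $K=N$, $\beta=0$ and $\varepsilon=\varepsilon_N$, and let $\mu$ be its mean vector.

Let $\mathcal D_t$ consist of all laws with mean $\mu(t)=\mu\pm2\Delta(e_1-e_2)$, where the sign alternates every $b$ rounds. Each $\mathcal D_t$ has one effective expert and gap at least $\Delta$. The corrector $h(t)=\sum_{s\le t}(\mu(s)-\mu)$ satisfies (C1), and $\|h(t)\|_\infty\le2\Delta b\le\tau$. So the instance lies in the class, and (5) gives $\sqrt{T\log N}/192$.

*Case $\tau\Delta<\log N$.* Put $K=\lfloor N/2\rfloor$ and $y=(\log K)/(8000\Delta^2)$. Then $\log K\ge\frac13\log N$, so $1/\nu\le y/14$ for large $C$. On the first $K$ experts, use the basic instance with $\beta=0$ and $\varepsilon=\varepsilon_K$. The next $K$ experts are *decoys*, generated independently of the first $K$. Any remaining expert loses $1$.

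The decoys run in phases. In each phase a fresh, uniformly chosen decoy is marked. It has $\mathrm{Ber}(\frac12-2\Delta)$ losses, and the other decoys have $\mathrm{Ber}(\frac12+14\Delta)$ losses, all independent.

Let $\zeta_r$ be the number of rounds into phase $r$ at which some decoy's posterior probability of being marked, given the observed losses, first exceeds $7/8$. The $\zeta_r$ are i.i.d. and almost surely finite. End phase $r$ at time

$$\sigma_r=\max\{\sigma_{r-1}+\zeta_r,\lceil r/\nu\rceil\},\qquad\sigma_0=0.$$

Include each mark in the filtration just before its phase starts. The marked decoy is best by at least $\Delta$, and $\sigma_r\ge r/\nu$. Hence this mechanism lies in $\mathscr P(1,\Delta,0,\nu)$.

In the first $\zeta_r$ rounds of phase $r$, every decoy's mean loss given the observed past is at least $\frac12+14\Delta-\frac78\cdot16\Delta=\frac12$. In the other rounds it is at least $\frac12-2\Delta$. By the recursion for $\sigma_r$, the total number of those other rounds is

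$$Y=\sup_{r\ge0}\Big(\lceil r/\nu\rceil-\sum_{s\le r}\zeta_s\Big).$$

To bound $Y$, compare a phase with one in which no decoy is marked. The divergence per round is at most $(16\Delta)^2/(0.64\cdot0.36)<1200\Delta^2$, so Lemma 8 applies to the first $\lfloor y\rfloor$ rounds. Guessing the decoy whose posterior first exceeds $7/8$ succeeds with probability at least $\frac78\mathbb P(\zeta_1\le y)$. Therefore $\mathbb P(\zeta_1>y)\ge1/7$.

By Hoeffding's inequality, fewer than $r/14$ of $\zeta_1,\dots,\zeta_r$ exceed $y$ with probability at most $e^{-r/98}$. It follows that

$$\mathbb EY\le1+y\sum_{r\ge1}\frac r{14}e^{-r/98}\le1+686y.$$

The decoys carry no information about the first $K$ experts, so (5) still holds. The average expected regret is thus at least

$$\frac{\sqrt{T\log K}}{192}-2\Delta\,\mathbb EY\ge\frac{\sqrt{T\log K}}{192}-\frac{\log K}\Delta\ge\frac{\sqrt{T\log K}}{384}.\qquad∎$$

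### 5.4 Lower Bounds for the Earlier Algorithms

Each regularizer in Section 3 is continuous, symmetric, strictly concave, nonnegative, and zero at the vertices. For large $N$, there are common constants $A,\alpha>0$, independent of $N$, such that

$$\Psi\le A\sqrt H,\qquad \Psi(\mathrm{Unif}(G))\ge\alpha\sqrt{\log N}\quad\text{whenever }|G|\ge\lfloor\sqrt N\rfloor.\tag{6}$$

For Hedge and FTRL-CARE this is immediate. For FTRL-CARL it follows from Jensen's inequality and $0\le F(x)-x\sqrt{2\log(1/x)}\le xF(1)$.

The next lemma uses the telescoping argument behind best-case bounds for FTRL [GMM21]. Let $\Phi_t(L)=\min_w\{\langle w,L\rangle-\sqrt t\,\Psi(w)\}$, and let $\tilde w(t)$ attain $\Phi_t(L(t))$.

**Lemma 9.** *For $\Delta>0$, put $V=\big(\Delta T/2+L_1(T)-\min_{i\ne1}L_i(T)\big)_+$. Each of the three FTRL algorithms satisfies*

$$R_1(T)\ge\sum_{t\le T}(\sqrt{t+1}-\sqrt t)\,\Psi(\tilde w(t))-A\sqrt{2T}-\frac{A^2\log N}\Delta-V.\tag{7}$$

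*Meta-CARE's $R_1(T)$ is at least the smaller of those of its two components, minus $\sqrt{2T}/c_3$.*

*Proof.* Evaluating the objectives at $w(t)$ and $\tilde w(t)$ gives

$$\begin{aligned}\Phi_t(L(t))&\le\Phi_t(L(t-1))+\langle w(t),\ell(t)\rangle,\\ \Phi_{t+1}(L(t))&\le\Phi_t(L(t))-(\sqrt{t+1}-\sqrt t)\Psi(\tilde w(t)).\end{aligned}$$

Since $\Phi_1(0)\le0$, the player's total loss is at least $\Phi_{T+1}(L(T))$ plus the sum in (7). Applied to Hedge on two meta-experts, this proves the claim about Meta-CARE.

For any $w$, put $x=1-w_1$. Then $\langle w,L(T)\rangle\ge L_1(T)+x\Delta T/2-V$. Also $H(w)\le1+x\log N$, so

$$\sqrt{T+1}\,\Psi(w)\le A\sqrt{2T}+A\sqrt{2Tx\log N}\le A\sqrt{2T}+\frac{x\Delta T}2+\frac{A^2\log N}\Delta.$$

Subtracting bounds $\Phi_{T+1}(L(T))-L_1(T)$ from below and gives (7). ∎

**Proof of Theorem 3(a).** Let $b=\lceil1/\nu\rceil$, and let $T'$ be the largest multiple of $2b$ not exceeding $T/2$. Until $T'$, alternate $b$ rounds of $(0,1,\frac12,\dots,\frac12)$ with $b$ rounds of $(1,0,\frac12,\dots,\frac12)$. Afterwards use the first vector.

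With $\Delta=1/2$, we have $V=0$. For $t\le T'$, all cumulative losses are within $b$ of one another. Comparison with the uniform vector then gives $\Psi(\tilde w(t))\ge\alpha\sqrt{\log N}-b/\sqrt t$. By Lemma 9, as $T\to\infty$, all four algorithms have

$$R(T)\ge\alpha\sqrt{(T/2)\log N}-(A+1/c_3)\sqrt{2T}-o(\sqrt T).$$

The first term dominates for large $N$. ∎

**Proof of Theorem 3(b).** Put $K=\lfloor\sqrt N\rfloor$ and $T_1=\lceil4\tau(\log N)/\Delta^2\rceil$. Expert 1 always loses $\frac12-\Delta$. Split the other experts into $K-1$ groups, each of size at least $K$.

Until $T_1$, cut time into blocks of $\tau$ rounds. Throughout a block, all members of a group lose the value of one fair $\{0,1\}$ coin. The coins are independent across groups and blocks. After $T_1$, these experts lose $\frac12$.

The delay example places this mechanism in $\mathscr P(1,\Delta,\tau,0)$. Since $R_1$ cannot decrease after $T_1$, it is enough to bound $\mathbb ER_1(T_1)$ from below.

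By uniqueness and symmetry, $\tilde w(t)$ is constant on each group. If some group has cumulative loss at most $L_1(t)$, swapping coordinates shows that $\tilde w_1(t)\le1/2$. Concavity and (6) then give

$$\Psi(\tilde w(t))\ge\tfrac\alpha2\sqrt{\log N}.\tag{8}$$

Let $\tau/\Delta^2\le t\le\tau(\log K)/(128\Delta^2)$, and let $E$ be the event that a given group has cumulative loss at most $L_1(t)$. Tilt that group's coins to have mean $\frac12-2\Delta$. Its cumulative loss has variance at most $\tau t/4$, so Chebyshev's inequality gives $E$ tilted probability at least $1/2$. The tilt has relative entropy at most $16\Delta^2\lceil t/\tau\rceil\le\frac14\log K$. By data processing,

$$\tfrac12\log\frac1{\mathbb P(E)}-\log2\le\tfrac14\log K,$$

so $\mathbb P(E)\ge1/(4\sqrt K)$.

The groups are independent. For large $N$, therefore, (8) holds for all three regularizers on a common event of probability at least $1/2$. Summing over this range of $t$ gives a common lower bound on the sum in (7), whose expectation is at least a constant times $\sqrt\tau\,(\log N)/\Delta$.

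Finally, use $x_+\le e^{ux}/u$ with $u=2\Delta/\tau$, together with Hoeffding's lemma, to get

$$\mathbb EV\le\frac{K\tau}{2\Delta}\,e^{-\Delta^2T_1/(2\tau)}\le\frac{K\tau}{2\Delta N^2}\le\frac1\Delta.$$

The terms subtracted in Lemma 9 thus total $O\big((\sqrt{\tau\log N}+\log N)/\Delta\big)$ in expectation. This is at most half the main term once $\tau$ and $N$ are large. ∎

## 6 Summary

1. The semi-adversarial rate $\sqrt{T\log N_0}+(\log N)/\Delta$ survives changing constraints and slack up to $1/\Delta$. It also survives any fixed fraction, less than one, of adversarial rounds, provided changes are infrequent.
2. With general slack, the optimal additive term is $\sqrt{1+\tau\Delta}\,(\log N)/\Delta$.
3. The critical change rate has order $\Delta^2/(\log N+\tau\Delta)$.
4. Track-and-Bank attains these rates knowing only $N$, with high probability and uniformly in time. Hedge, FTRL-CARE, Meta-CARE and FTRL-CARL do not attain them.

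These are statements about rates. The universal constants are large, and the leading constant $10$ exceeds the $\sqrt2$ that FTRL-CARL achieves when $\tau=\nu=0$. We have not determined the minimax regret for $c\nu_*<\nu<C\nu_*$, and we do not claim that the powers of $\kappa$ are optimal.
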